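# Near min-max optimality of exponential smoothing for size-constrained changes and uncorrelated noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much is lost by tracking a time-varying process with exponential smoothing instead of the best possible estimator. The measurement noise has mean zero and bounded variance, and is uncorrelated over time and with the process. Otherwise it is arbitrary, and it may depend on the process. For every uncertainty set that is closed under mixtures and under sign changes of the one-step differences, we show that exponential smoothing attains the min-max cumulative squared error over *all* estimators up to a factor 10/7. The smoothing parameters are deterministic, are tuned to the set and the noise level, and may vary over time. The bound holds for every horizon and dimension, and the set of possible paths need not be convex. We obtain a factor 11/8 for the long-run error with a constant smoothing parameter if the differences are stationary, and a factor 15/2 for sets defined by coordinatewise bounds on oscillations. For regression with $m$ drifting coefficients, deterministic regressors and a logarithmic error criterion, a Kalman filter is optimal up to a factor $9m/2$. This order in $m$ cannot be improved for linear estimators.

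**Keywords:** exponential smoothing, min-max estimation, time-varying parameters, least favorable noise, Kalman filter.

## 1 Introduction

A decision maker who acts repeatedly in a changing environment has to decide how quickly to forget old measurements. She rarely has a model of the changes. More often she knows something about their size: the drift per period is small, the total variation is limited, or shocks are infrequent.

The usual tool in practice is exponential smoothing, which has a long record of robust performance (Gardner, 2006). Its classical justification is model-based. Muth (1960) shows that it is the best linear forecast of a random walk observed in white noise.

Den Boer (2013) replaces the model by an uncertainty set of processes, and assumes only that the noise is serially uncorrelated with mean zero and bounded variance. For three uncertainty sets he derives the weighted least-squares estimator with the smallest worst-case error in a given period. For one of them he finds numerically that exponential weights lose up to about seven percent. He leaves open what happens for the cumulative error, for more general estimators, and for other uncertainty sets.

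The statistical literature suggests that the answers depend heavily on the set. In Gaussian noise, linear estimators are within a factor 1.25 of optimal for a single linear functional on a symmetric convex set (Donoho, 1994). The same holds for the whole signal on an orthosymmetric, convex and quadratically convex set (Donoho et al., 1990); see Juditsky and Nemirovski (2018) for extensions. Without such conditions, linear estimators can have the wrong rate (Donoho and Johnstone, 1998), and this also happens in tracking. Under a bound on the total variation and independent sub-Gaussian noise, Baby and Wang (2019) achieve a cumulative error of order $T^{1/3}$ in $T$ periods, against $T^{1/2}$ for linear forecasters, up to logarithms. For a fixed number of bounded shocks, change detection achieves order $\log T$ (Gafni et al., 2026). Other work on changing environments gives rates for particular variation budgets (Besbes et al., 2015; Keskin and Zeevi, 2017), or error bounds for weighted estimators (Brock and Nagler, 2026).

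In this paper we show that this dependence on the set largely disappears when only second moments of the noise are known. Suppose that the uncertainty set is closed under mixtures, and that it does not restrict the signs of the one-step changes. Then exponential smoothing, with suitable deterministic and possibly time-varying parameters, has a worst-case cumulative error of at most 10/7 times that of any estimator. Thus no method of change detection, window selection or trend extrapolation can lower the worst-case error by more than thirty percent. This answers the three questions above, up to that factor, for all such sets at once. We know of no earlier constant-factor guarantee against all estimators in this generality.

We prove three further results by the same method. For stationary one-step changes, a constant smoothing parameter is optimal in the long run up to a factor 11/8. For sets defined by coordinatewise bounds on levels and oscillations, the factor is 15/2. For time-varying regression with a logarithmic criterion, the largest possible advantage of nonlinear over linear estimation lies between $m$ and $9m/2$, where $m$ is the number of coefficients.

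The lower bounds use a noise that hides the process most of the time and reveals it at random moments. This noise is a martingale difference sequence, even given the whole path of the process, but its conditional variance depends on that path. Den Boer's model allows such dependence. By the results cited above, our main theorem would be false if the noise were required to be independent and Gaussian.

Least favorable *independent* noise for a single random variable is studied by Ernst et al. (2021), and conditions for linearity of the optimal estimator by Akyol et al. (2012). Priors with random signs are standard in min-max theory, and randomly missing observations are familiar in filtering (Sinopoli et al., 2004). The new step is to couple the rate at which the signs change to the rate at which the process is revealed. The resulting Bayes error can then be compared with the error of exponential smoothing, period by period and for an arbitrary process.

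Section 2 describes the model. Section 3 develops the general lower bound and applies it in Sections 3.1–3.4. Section 4 discusses limitations and open problems, and the Appendix contains the proofs.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $x^\top$ for the transpose, and $e_k$ for the $k$-th unit vector. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. Empty products equal one.

## 2 Tracking a time-varying stochastic process

Let $Y=(Y(1),\dots,Y(T))$ be a square-integrable process in $\mathbb R^m$. Put $Y(0)=0$, and let $\delta(t)=Y(t)-Y(t-1)$ denote the one-step changes. In period $t$ we observe
$$z(t)=Y(t)+\epsilon(t).$$
Fix $\sigma>0$. The noise is called *admissible* if, for all periods and coordinates,
$$E[\epsilon(t)]=0,\quad E[\epsilon_j(t)\epsilon_j(t')]=0\ \ (t\ne t'),\quad E[\epsilon_j(t)Y_{j'}(t')]=0,\quad E\|\epsilon(t)\|^2\le\sigma^2. \tag{1}$$
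This is the uncorrelated case of den Boer (2013, Proposition 1), except that for $m>1$ we bound the total variance instead of the variance of each coordinate.

An *uncertainty set* $\mathcal Y$ is a non-empty set of processes, identified with their laws. It is *closed under mixtures* if it contains all finite convex combinations of its laws. This holds whenever $\mathcal Y$ is defined by almost sure constraints, convex or not, or by bounds on expectations.

An *estimator* is any sequence $f=(f_t)$, where $f_t$ is a measurable function of $z(1),\dots,z(t-1)$. Given weights $\pi_t\ge0$, define
$$R(f,\mathcal Y)=\sup_{Y\in\mathcal Y}\ \sup_{\epsilon\text{ admissible}}\ \sum_{t=1}^T\pi_tE\|f_t-Y(t)\|^2,\qquad R^*(\mathcal Y)=\inf_fR(f,\mathcal Y).$$
The choice $\pi_t=1$ gives the cumulative error. An unknown initial level is modeled by leaving $\delta(1)$ unrestricted and taking $\pi_1=0$.

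*Exponential smoothing* with parameters $\lambda\in[0,1]^T$ is the estimator
$$\hat Y[\lambda](1)=0,\qquad \hat Y[\lambda](t+1)=\lambda_t\hat Y[\lambda](t)+(1-\lambda_t)z(t).$$
If $\lambda_1=0$, then for each $t\ge2$ this is a weighted least-squares estimator.

## 3 Near-optimal selection of smoothing parameters

We first compute the error of exponential smoothing. For $1\le i\le t$, let
$$W_t(i)=\prod_{k=i}^{t-1}\lambda_k,\qquad u(t)=\sum_{i=1}^tW_t(i)\delta(i),$$
and define
$$G_t(\lambda,Y)=E\|u(t)\|^2+\sigma^2\sum_{k=1}^{t-1}(1-\lambda_k)^2W_t(k+1)^2. \tag{2}$$
The following is den Boer's error decomposition in the present notation.

**Proposition 1.** *For every admissible noise, $E\|\hat Y[\lambda](t)-Y(t)\|^2\le G_t(\lambda,Y)$. Equality holds if $E\|\epsilon(k)\|^2=\sigma^2$ for all $k$.*

Next we construct a lower bound for all estimators. Let $v\in(0,1)$ and $\beta_1,\dots,\beta_T\in[0,1]$, and put
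$$a_t=\sqrt{\frac{1-v}{1-v\beta_t}},\qquad \lambda_t=a_t\beta_t. \tag{3}$$
Let $s_0=1$ and $a_0=\sqrt{1-v}$. Let $s=(s_t)$ be a Markov chain on $\{-1,1\}$, independent of $Y$, in which $s_{t+1}=s_t$ with probability $(1+a_t)/2$. Define the symmetric $t\times t$ matrix $\Gamma_t$ by
$$\Gamma_t(i,i')=\prod_{k=i}^{i'-1}\lambda_k\prod_{k=i'}^{t-1}\beta_k,\qquad 1\le i\le i'\le t.$$
Finally, let $x_t(i)$, $1\le i\le t\le T$, be square-integrable random vectors that are functions of $Y$, and write
$$X(t)=\sum_{i=1}^ts_ix_t(i),\qquad P_t=\sum_{i,i'=1}^t\Gamma_t(i,i')E[x_t(i)^\top x_t(i')]. \tag{4}$$
In the main application $x_t(i)=\delta(i)$, so that $X$ is the process $Y$ with randomized signs.

**Proposition 2.** *Suppose that $P_t=0$ whenever $\beta_t=1$. Then there is a noise $\epsilon$ with*
$$E[\epsilon(t)\mid Y,s,\epsilon(1),\dots,\epsilon(t-1)]=0,\qquad E\|\epsilon(t)\|^2=\frac{v\beta_tP_t}{1-\beta_t},$$
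*where $0/0=0$, such that every estimator based on the measurements $X(t)+\epsilon(t)$ satisfies*
$$E\|f_t-X(t)\|^2\ge vP_t\quad\text{for all }t.$$
*The same holds for $T=\infty$.*

The noise reveals the process in period $t$ with probability $1-\beta_t$. Otherwise the measurement repeats what could already be predicted. The revealing measurements are rescaled to make the noise unbiased.

Since $P_t$ involves only $\beta_1,\dots,\beta_{t-1}$, we can choose recursively
$$v=\frac7{10},\qquad \beta_t=\frac{\sigma^2}{\sigma^2+vP_t}. \tag{5}$$
With this choice, the noise of Proposition 2 is admissible for $X$. The next lemma connects $P_t$ with (2). We regard $W_t$ as a column vector, and pad matrices with zeros where needed.

**Lemma 1.** *Let $\omega_t(k)=(\beta_k-\lambda_k^2)W_t(k+1)^2$, which is nonnegative.*

*(i) The matrix $\Gamma_t$ is positive semidefinite, and*
$$\Gamma_t=W_tW_t^\top+\sum_{k=1}^{t-1}\omega_t(k)\Gamma_k. \tag{6}$$

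*(ii) Under (5),*
$$v(1-\lambda_t)^2\le(1-\beta_t)(1-a_t^2\beta_t), \tag{7}$$
*and consequently*
$$G_t(\lambda,Y)\le E\|u(t)\|^2+\sum_{k=1}^{t-1}\omega_t(k)P_k. \tag{8}$$

The parameters given by (3) and (5) depend on the law of $Y$. A fixed-point argument removes this dependence. For $Y^1,\dots,Y^n\in\mathcal Y$ and a probability vector $p$, let $Y^p$ denote the corresponding mixture.

**Lemma 2.** *Let $\mathcal Y$ be closed under mixtures, and let $\Theta$ be a compact metric space. Let $g(\theta,Y)$ be real-valued, continuous in $\theta\in\Theta$, and affine in the law of $Y$. Suppose that for each $Y\in\mathcal Y$ there is a $\theta(Y)\in\Theta$ with $g(\theta(Y),Y)\le K$, and that all maps $p\mapsto\theta(Y^p)$ are continuous. Then there is a $\theta^*\in\Theta$ with $g(\theta^*,Y)\le K$ for all $Y\in\mathcal Y$.*

We apply these results in four settings:

- (3.1) arbitrary restrictions on the sizes of the one-step changes;
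- (3.2) stationary one-step changes, with a constant smoothing parameter;
- (3.3) bounds on the level and on the oscillation over time intervals;
- (3.4) regression with time-varying coefficients.

### 3.1 Restrictions on the sizes of one-step changes

Call $\mathcal Y$ *sign-invariant* if, for every $Y\in\mathcal Y$ and every deterministic $s\in\{-1,1\}^T$, the process with one-step changes $s_t\delta(t)$ belongs to $\mathcal Y$. Our main result is as follows.

**Theorem 1.** *Let $\mathcal Y$ be sign-invariant and closed under mixtures. For all $T$, $m$, $\sigma$ and $\pi$, there is a deterministic $\lambda\in[0,1]^T$ such that*
$$R(\hat Y[\lambda],\mathcal Y)\le\frac{10}{7}R^*(\mathcal Y).$$
*In particular, $R^*(\mathcal Y)$ lies between $7/10$ and $1$ times $\inf_\lambda\sup_{Y\in\mathcal Y}\sum_t\pi_tG_t(\lambda,Y)$.*

**Remark 1 (Examples).** The theorem applies whenever $\mathcal Y$ is defined by requiring the law of $(\|\delta(1)\|,\dots,\|\delta(T)\|)$ to lie in a convex set of probability measures. This covers:

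- bounds $\|\delta(t)\|\le d_t$;
- budgets $\sum_t\|\delta(t)\|^p\le V^p$ for any $p>0$, almost surely or in expectation;
- limits on the number, size and spacing of shocks;
- sizes that follow a given Markov chain;
- any combination of these.

It also applies to random walks with uncorrelated steps of bounded variance.

**Remark 2 (Explicit parameters).** Under the bounds $\|\delta(t)\|\le d_t$, the process with $\delta(t)=d_te_1$ maximizes $G_t(\lambda,\cdot)$ for every $t$ and $\lambda$, so Lemma 2 is not needed. Start from $u_1=d_1$ and $P_1=d_1^2$, obtain $\beta_t$ and $\lambda_t$ from (5) and (3), and update
$$u_{t+1}=\lambda_tu_t+d_{t+1},\qquad P_{t+1}=\beta_tP_t+2\lambda_tu_td_{t+1}+d_{t+1}^2.$$
This single sequence $\lambda$ achieves the factor 10/7 for all horizons and all weights $\pi$.

**Remark 3 (Role of the noise assumptions).** By Proposition 2, Theorem 1 remains true if admissible noise must also be a martingale difference sequence given the whole path. If instead the third condition in (1) is dropped, the error of exponential smoothing is at most $2G_t$, and the theorem holds with factor 20/7.

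Independent Gaussian noise is different. Let $m=1$, $\pi_t=1$ and $\sum_t|\delta(t)|\le V$, with $V$ and $\sigma$ fixed. A jump of size $\pm V$ at a uniformly distributed time has uncorrelated one-step changes of variance $V^2/T$. The Kalman recursion then shows that every linear estimator has a worst-case error of at least $(1-o(1))\sigma V\sqrt T$. By Theorem 1,
$$R^*(\mathcal Y)\ge\Big(\frac7{10}-o(1)\Big)\sigma V\sqrt T.$$
The rate $T^{1/3}$ of Baby and Wang (2019) is therefore unattainable under (1).

**Remark 4 (Sequential decision problems).** Suppose that a decision $x\in\mathbb R^m$ in period $t$ causes a loss between $c\|x-Y(t)\|^2$ and $C\|x-Y(t)\|^2$, and that decisions do not affect the measurements. In the setting of Theorem 1, the myopic policy $x_t=\hat Y[\lambda](t)$ then has a worst-case expected loss of at most $10C/(7c)$ times that of any policy.

### 3.2 Stationary one-step changes

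Theorem 1 allows time-varying parameters because $\mathcal Y$ may prescribe calm and volatile periods. We now consider sets without such a schedule.

Let $T=\infty$, and define $R_\infty$ and $R_\infty^*$ as before, for the criterion
$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^nE\|f_t-Y(t)\|^2.$$
We make three assumptions on $\mathcal Y$.

(a) For each $Y\in\mathcal Y$ and $k\ge0$, the moment $c_k(Y)=E[\delta(t)^\top\delta(t+k)]$ does not depend on $t$.

(b) $0<\sup_{Y\in\mathcal Y}c_0(Y)<\infty$.

(c) $\mathcal Y$ is closed under multiplying the one-step changes by an independent Markov chain on $\{-1,1\}$, with any initial law and any constant switching probability.

**Theorem 2.** *Under (a)–(c), exponential smoothing with a constant parameter satisfies*
$$\inf_{\lambda\in[0,1)}R_\infty(\hat Y[\lambda],\mathcal Y)\le\frac{11}8R^*_\infty(\mathcal Y).$$

**Remark 5 (Comparison with linearly decaying weights).** Let $\mathcal Y$ consist of all processes with $\|\delta(t)\|\le d$. The worst case for exponential smoothing is a constant drift, which satisfies (a). Applying Theorem 2 to the processes in $\mathcal Y$ that satisfy (a) gives
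$$\frac8{11}\gamma\le R^*_\infty(\mathcal Y)\le\gamma,\qquad \gamma=\min_{0\le\lambda<1}\Big(\frac{d^2}{(1-\lambda)^2}+\sigma^2\frac{1-\lambda}{1+\lambda}\Big).$$
As $d/\sigma\to0$ we have $\gamma\sim(27d^2\sigma^4/16)^{1/3}$. Den Boer's linearly decaying weights on $N$ measurements have error asymptotic to $(Nd/3)^2+4\sigma^2/(3N)$, whose minimum is $(4d^2\sigma^4/3)^{1/3}$. In this limit his estimator is thus within a factor 1.28 of every estimator. The same computation shows that the constant in Theorem 2 cannot be smaller than $(9/8)^{2/3}\approx1.08$.

### 3.3 Bounds on oscillations

A bound on the level of the process, or on its change over many periods, is in general not sign-invariant. To treat such bounds, let
$$O_j(r,t)=\max_{r\le i\le t}Y_j(i)-\min_{r\le i\le t}Y_j(i),\qquad 0\le r\le t\le T.$$
We say that $X$, with $X(0)=0$, is *dominated* by $Y$ if the two can be defined on one probability space so that almost surely, for all $j$ and $r\le t$,
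$$|X_j(t)-X_j(r)|\le O_j(r,t),\qquad |X_j(t)|\le\max_{i\le t}|Y_j(i)|.$$

**Theorem 3.** *Let $\mathcal Y$ be closed under mixtures, and suppose that it contains every process dominated by one of its elements. Then there is a deterministic $\lambda\in[0,1]^T$ such that*
$$R(\hat Y[\lambda],\mathcal Y)\le\frac{15}2R^*(\mathcal Y).$$

The theorem covers bounded processes, nondecreasing moduli of continuity, and bounds on $p$-variation over arbitrary partitions or on the number of shocks. These constraints are imposed per coordinate and may be combined.

Randomizing the signs of the changes could increase the oscillations. We therefore attach signs to *levels*: each level carries the sign of the period in which it was last crossed. The next lemma records the properties of this construction, for a single coordinate.

**Lemma 3.** *Let $m=1$ and $x_t(i)=\frac12(O(i-1,t)-O(i,t))$. Then $x_t(i)$ is nonnegative and nonincreasing in $t$. For $0\le r<t$,*
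$$\sum_{i=1}^r(x_r(i)-x_t(i))\le\sum_{i=r+1}^tx_t(i)=\tfrac12O(r,t). \tag{9}$$
*Moreover, $|u(t)|\le2\sum_{i\le t}W_t(i)x_t(i)$ for every $\lambda\in[0,1]^T$.*

### 3.4 Time-varying regression

In adaptive control one often observes only a linear combination of the parameters. Let $h(1),\dots,h(T)\in\mathbb R^m$ be arbitrary known deterministic regressors, and let
$$z(t)=y(t)+\epsilon(t),\qquad y(t)=h(t)^\top Y(t),$$
where the scalar noise satisfies (1). We assess an estimator of $y(t)$ by
$$J(f,\mathcal Y)=\sup_{Y\in\mathcal Y}\ \sup_{\epsilon\text{ admissible}}\ \sum_{t=1}^T\log\Big(1+\frac{E[(f_t-y(t))^2]}{\sigma^2}\Big),$$
and write $J^*(\mathcal Y)=\inf_fJ(f,\mathcal Y)$. If no mean squared error exceeds $\sigma^2$, the sum lies between $\log2$ and $1$ times the cumulative error divided by $\sigma^2$.

For positive semidefinite matrices $Q=(Q_1,\dots,Q_T)$, let $f[Q]$ be the Kalman filter for a random walk with step covariances $Q_t$. That is, $f_t[Q]=h(t)^\top\hat Y(t)$, where $\hat Y(1)=0$, $\Pi_1=Q_1$, and
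$$\begin{aligned}
\Delta_t&=\sigma^2+h(t)^\top\Pi_th(t),\\
\hat Y(t+1)&=\hat Y(t)+\Delta_t^{-1}\Pi_th(t)\,(z(t)-f_t[Q]),\\
\Pi_{t+1}&=\Pi_t-\Delta_t^{-1}\Pi_th(t)h(t)^\top\Pi_t+Q_{t+1}.
\end{aligned}$$

**Theorem 4.** *(i) Let $\mathcal Y$ be sign-invariant and closed under mixtures, with uniformly bounded second moments. For every sequence of deterministic regressors there is a deterministic $Q$ such that*
$$J(f[Q],\mathcal Y)\le\frac{9m}2J^*(\mathcal Y).$$

*(ii) The factor $9m/2$ cannot be replaced by any number smaller than $m$, even if all affine estimators are allowed in place of $f[Q]$.*

The dimension enters through the following comparison. Its proof is a log-determinant argument of the kind used in online regression (Azoury and Warmuth, 2001).

**Lemma 4.** *Let $\beta_t\in(0,1]$, $D_1=Q_1$ and $D_{t+1}=\beta_tD_t+Q_{t+1}$. If $\beta_t\le\sigma^2/(\sigma^2+h(t)^\top D_th(t))$ for all $t$, then*
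$$\sum_{t=1}^T\log\frac{\Delta_t}{\sigma^2}\le m\sum_{t=1}^T\log\frac1{\beta_t}.$$

**Remark 6 (Trends and seasons).** Suppose that $Y(t)=AY(t-1)+\delta(t)$ for a known invertible matrix $A$, and that sign-invariance refers to these disturbances. Passing to $A^{-t}Y(t)$ reduces this model to the one above. Theorem 4 thus covers local linear trends and seasonal models.

**Remark 7 (Necessity of a modified criterion).** For the cumulative squared error itself, no factor depending only on $m$ exists. Take $m=T=2$, $\sigma=1$ and $h(t)=e_t$. Let $Y$ be constant in time, with value $\pm(n,n^2)$ or $\pm(2n,-n^2)$. Every affine estimator has worst-case error at least $n^4$ in period 2. By Chebyshev's inequality, $z(1)$ identifies $Y$ except with probability $4/n^2$, so a nonlinear estimator achieves a total error of at most $20n^2$.

## 4 Discussion

We have compared exponential smoothing with all estimators, for broad families of uncertainty sets and under second-moment assumptions on the noise. The min-max error is determined up to a small factor by the elementary expression (2). This gives a reason to use exponential smoothing that does not rest on a time-series model. It also shows that large worst-case gains from nonlinear methods, for size-constrained changes, require more knowledge of the noise than (1) provides.

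Several questions remain. First, we do not know the best constants. For Theorem 2 the best constant lies between $(9/8)^{2/3}$ and $11/8$.

Second, the variance bound in (1) is unconditional, and our noise uses this by being more volatile after large changes. It would be useful to characterize the sets for which a constant factor survives when the noise must be independent of the process.

Third, the parameters depend on $\mathcal Y$ and $\sigma$. They are explicit in Remark 2, and follow from a one-dimensional minimization in Theorem 2. For general sets we prove only their existence, and we do not address learning them from data.

Finally, the regressors in Theorem 4 are deterministic. Control problems in which decisions affect what is observed would require a version for regressors that depend on past measurements.

## Appendix: proofs

**Proof of Proposition 1.** By induction on $t$,
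$$Y(t)-\hat Y[\lambda](t)=u(t)-\sum_{k<t}(1-\lambda_k)W_t(k+1)\epsilon(k).$$
All cross terms in the expected squared norm vanish by (1). ∎

**Proof of Proposition 2.** Let $B_1,B_2,\dots$ be independent $\{0,1\}$-valued variables, independent of $(Y,s)$, where $B_t=0$ has probability $\beta_t$. Let $\tau(t)$ be the largest $k<t$ with $B_k=1$, or zero if there is none. Let $\mathcal H_t$ be the $\sigma$-algebra generated by
$$Y,\qquad B_1,\dots,B_{t-1},\qquad s_1,\dots,s_{\tau(t)}.$$
These $\sigma$-algebras increase with $t$. Put $\mu(t)=E[X(t)\mid\mathcal H_t]$.

*Claim.* $E\|X(t)-\mu(t)\|^2=vP_t$.

*Proof of claim.* Write $\rho(r,i)=\prod_{k=r}^{i-1}a_k$, so that $E[s_i\mid s_0,\dots,s_r]=\rho(r,i)s_r$ for $r\le i$. Since $s$ is independent of $(Y,B)$, for $1\le i\le i'\le t$ we have
$$\operatorname{Cov}(s_i,s_{i'}\mid\mathcal H_t)=\begin{cases}\rho(i,i')\big(1-\rho(\tau(t),i)^2\big)&\text{if }\tau(t)<i,\\0&\text{otherwise.}\end{cases} \tag{10}$$
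Let $v_i=1-E[\rho(\tau(i),i)^2]$. Then $v_1=1-a_0^2=v$. Conditioning on $B_i$ gives
$$v_{i+1}=1-a_i^2\big(1-\beta_i+\beta_i(1-v_i)\big)=1-a_i^2(1-\beta_iv_i).$$
By (3) and induction, $v_i=v$ for all $i$.

The event $\{\tau(t)<i\}$ equals $\{B_i=\dots=B_{t-1}=0\}$. It is independent of $\tau(i)$, and on it $\tau(t)=\tau(i)$. The expectation of (10) is therefore
$$v\,\rho(i,i')\prod_{k=i}^{t-1}\beta_k=v\,\Gamma_t(i,i').$$
The vectors $x_t(i)$ are $\mathcal H_t$-measurable, and they are independent of (10), which is a function of $B$. Multiplying (10) by $x_t(i)^\top x_t(i')$, summing over all pairs and taking expectations proves the claim.

If $\beta_t=1$, then $X(t)=\mu(t)$ almost surely, and we put $\epsilon(t)=0$. Otherwise put
$$\epsilon(t)=\Big(\frac{B_t}{1-\beta_t}-1\Big)(X(t)-\mu(t)).$$
The first factor has mean zero and variance $\beta_t/(1-\beta_t)$. It is independent of $(Y,s,B_1,\dots,B_{t-1})$, which determines the second factor and all earlier noise terms. Together with the claim, this gives both stated properties of $\epsilon$.

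The measurement $X(t)+\epsilon(t)$ equals $\mu(t)$ if $B_t=0$. If $B_t=1$, it is a function of $\mu(t)$, $Y$ and $s_1,\dots,s_t$, and $\tau(t+1)=t$. Hence it is $\mathcal H_{t+1}$-measurable. Every $f_t$ is thus $\mathcal H_t$-measurable, and
$$E\|f_t-X(t)\|^2\ge E\|\mu(t)-X(t)\|^2=vP_t.\qquad∎$$

**Proof of Lemma 1.** (i) We have $\Gamma_1=W_1W_1^\top=1$. The last row and column of $\Gamma_{t+1}$ agree with those of $W_{t+1}W_{t+1}^\top$. The remaining blocks of these two matrices are $\beta_t\Gamma_t$ and $\lambda_t^2W_tW_t^\top$. Hence
$$\Gamma_{t+1}-W_{t+1}W_{t+1}^\top=\beta_t\Gamma_t-\lambda_t^2W_tW_t^\top. \tag{11}$$
The right-hand side equals $(\beta_t-\lambda_t^2)\Gamma_t+\lambda_t^2(\Gamma_t-W_tW_t^\top)$, and iterating gives (6). Since $\lambda_k\le\beta_k\le1$, the coefficients in (6) are nonnegative. Positive semidefiniteness follows by induction.

(ii) Drop the index $t$. By (3), $1-a^2\beta=(1-\beta)/(1-v\beta)$. Thus (7) is equivalent to $v\psi(\beta)^2\le(1-\beta)^2$, where
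$$\psi(\beta)=(1-\lambda)\sqrt{1-v\beta}=\sqrt{1-v\beta}-\beta\sqrt{1-v}.$$
The function $\psi$ is nonnegative and concave on $[0,1]$, with $\psi(1)=0$ and $\psi'(1)=-(2-v)/(2\sqrt{1-v})$. It lies below its tangent at $1$, so
$$v\psi(\beta)^2\le\frac{v(2-v)^2}{4(1-v)}(1-\beta)^2=\frac{1183}{1200}(1-\beta)^2.$$
This proves (7). If $\beta_k<1$, then (5) gives $\sigma^2=v\beta_kP_k/(1-\beta_k)$, and (7) yields
$$\sigma^2(1-\lambda_k)^2\le\beta_k(1-a_k^2\beta_k)P_k=(\beta_k-\lambda_k^2)P_k.$$
If $\beta_k=1$, then $\lambda_k=1$ and both sides vanish. Substituting in (2) gives (8). ∎

**Proof of Lemma 2.** Fix $Y^1,\dots,Y^n\in\mathcal Y$. To each probability vector $p$, assign the set of probability vectors $q$ that maximize $\sum_kq_k\,g(\theta(Y^p),Y^k)$. This correspondence has non-empty convex values and a closed graph. By Kakutani's theorem it has a fixed point $p$, for which
$$\max_kg(\theta(Y^p),Y^k)=\sum_kp_k\,g(\theta(Y^p),Y^k)=g(\theta(Y^p),Y^p)\le K.$$
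The closed sets $\{\theta:g(\theta,Y)\le K\}$, $Y\in\mathcal Y$, thus have the finite intersection property. Since $\Theta$ is compact, they have a common point. ∎

**Proof of Theorem 1.** Fix $Y\in\mathcal Y$ and take $x_t(i)=\delta(i)$. Let $\lambda(Y)$ be given by (3)–(5). It is a continuous function of the second moments of $Y$.

Multiply entry $(i,i')$ of (6) by $E[\delta(i)^\top\delta(i')]$ and sum. With (8), this gives
$$P_t=E\|u(t)\|^2+\sum_{k<t}\omega_t(k)P_k\ge G_t(\lambda(Y),Y).$$
The process $X$ in (4) is a finite mixture of sign-changed versions of $Y$, so $X\in\mathcal Y$. The noise of Proposition 2 is admissible for $X$ by (5). Hence $R^*(\mathcal Y)\ge v\sum_t\pi_tP_t$, and
$$\sum_t\pi_tG_t(\lambda(Y),Y)\le\frac{10}7R^*(\mathcal Y).$$
Apply Lemma 2 with $\Theta=[0,1]^T$ and $g=\sum_t\pi_tG_t$, and then Proposition 1. ∎

**Proof of Theorem 2.** For $\lambda\in[0,1)$ let
$$C_Y(\lambda)=c_0(Y)+2\sum_{k\ge1}\lambda^kc_k(Y),\qquad C(\lambda)=\sup_{Y\in\mathcal Y}C_Y(\lambda).$$
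Since $|c_k|\le c_0$, assumption (b) implies that $C$ is finite and continuous on $[0,1)$. Independent uniform signs preserve $c_0$ and make all other $c_k$ zero. So $C(\lambda)\ge\sup_Yc_0(Y)>0$ by (c).

For a constant parameter $\lambda$,
$$E\|u(t+1)\|^2=\lambda^2E\|u(t)\|^2+c_0+2\sum_{k=1}^t\lambda^kc_k,$$
and hence $E\|u(t)\|^2\to C_Y(\lambda)/(1-\lambda^2)$. By Proposition 1,
$$R_\infty(\hat Y[\lambda],\mathcal Y)=\frac{C(\lambda)}{1-\lambda^2}+\sigma^2\frac{1-\lambda}{1+\lambda}. \tag{12}$$

Fix $\sigma_0\in(0,\sigma)$. For $\beta\in(0,1)$ put $v=(1+\beta)/(1+\beta+\beta^2)$. With $\beta_t=\beta$, equation (3) gives $a_t=\beta$ and $\lambda_t=\lambda=\beta^2$. By the intermediate value theorem we can choose $\beta$ such that
$$\frac{\beta L}{1-\beta}=\sigma_0^2,\qquad\text{where }L=\frac{vC(\beta^2)}{1-\beta}.$$

We show that $R_\infty^*(\mathcal Y)\ge L$. Fix $Y\in\mathcal Y$ and apply Proposition 2 with $x_t(i)=\delta(i)$. Then $X\in\mathcal Y$ by (c). Furthermore
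$$P_{t+1}=\beta P_t+c_0+2\sum_{k=1}^t\lambda^kc_k,$$
so $P_t\to C_Y(\lambda)/(1-\beta)$. The noise variances thus converge to a limit of at most $\sigma_0^2$, and are at most $\sigma^2$ from some period $N$ on. Replace the noise by zero in the periods $t<N$, and leave it unchanged afterwards. The modified noise is admissible.

On the event $\{\tau(t)\ge N\}\in\mathcal H_t$, the modified measurements before period $t$ are still determined by $\mathcal H_t$. For $t\ge N$, the complementary event has probability $\beta^{t-N}$ and is independent of $Y$. Also,
$$E[\|X(t)-\mu(t)\|^2\mid\mathcal H_t]\le\Big(\sum_{i\le t}\|\delta(i)\|\Big)^2.$$
Every estimator therefore satisfies
$$E\|f_t-X(t)\|^2\ge vP_t-\beta^{t-N}t^2c_0.$$
Letting $t\to\infty$ and taking the supremum over $Y$ gives $R^*_\infty(\mathcal Y)\ge L$.

With $\sigma_0$ in place of $\sigma$, the right-hand side of (12) equals
$$L\cdot\frac{1+\beta+\beta^2+\beta(1+\beta)^3}{(1+\beta)^2(1+\beta^2)}.$$
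This is at most $11L/8$, because
$$11(1+\beta)^2(1+\beta^2)-8\big(1+\beta+\beta^2+\beta(1+\beta)^3\big)=(1-\beta)(3+9\beta-\beta^2-3\beta^3)\ge0.$$
Thus (12) is at most $\frac{11}8(\sigma/\sigma_0)^2R_\infty^*(\mathcal Y)$. Let $\sigma_0\uparrow\sigma$. ∎

**Proof of Theorem 3.** Fix $Y\in\mathcal Y$. Define $x_t(i)\in\mathbb R^m$ coordinatewise as in Lemma 3, and define $\lambda(Y)$ by (3)–(5). It is a continuous function of the moments $E[x_t(i)^\top x_t(i')]$, which are affine in the law of $Y$.

For $r<t$,
$$X(t)-X(r)=\sum_{i=r+1}^ts_ix_t(i)-\sum_{i=1}^rs_i(x_r(i)-x_t(i)).$$
Lemma 3 gives $|X_j(t)-X_j(r)|\le O_j(r,t)$ and $|X_j(t)|\le\frac12O_j(0,t)\le\max_{i\le t}|Y_j(i)|$. So $X$ is dominated by $Y$, and Proposition 2 yields
$$R^*(\mathcal Y)\ge v\sum_t\pi_tP_t. \tag{13}$$

For a sequence $x$ of random vectors, define the seminorm $|x|_k$ by
$$|x|_k^2=\sum_{i,i'\le k}\Gamma_k(i,i')E[x(i)^\top x(i')],$$
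so that $P_k=|x_k|_k^2$. Fix $t$ and let $b=E\|\sum_{i\le t}W_t(i)x_t(i)\|^2$. By Lemma 3, $E\|u(t)\|^2\le4b$. By (6),
$$\sum_{k<t}\omega_t(k)|x_t|_k^2=P_t-b. \tag{14}$$

For $i\le k<t$ the vectors $x_k(i)-x_t(i)$ have nonnegative coordinates, and the entries of $\Gamma_k$ lie in $[0,1]$. With (9), this gives
$$|x_k-x_t|_k^2\le E\Big\|\sum_{i=k+1}^tx_t(i)\Big\|^2.$$
Moreover $\omega_t(k)\le W_t(k+1)^2-W_t(k)^2$, and $W_t(i)$ is nondecreasing in $i$. So for $i\le i'$ we have $\sum_{k<i}\omega_t(k)\le W_t(i)^2\le W_t(i)W_t(i')$. It follows that
$$\sum_{k<t}\omega_t(k)|x_k-x_t|_k^2\le\sum_{i,i'\le t}E[x_t(i)^\top x_t(i')]\sum_{k<\min\{i,i'\}}\omega_t(k)\le b. \tag{15}$$

Combining (8), (14) and (15) with the triangle inequality, we obtain
$$G_t(\lambda(Y),Y)\le4b+\big(\sqrt b+\sqrt{P_t-b}\big)^2\le(3+\sqrt5)P_t.$$
The last step holds because $3+\sqrt5$ is the largest eigenvalue of $\begin{pmatrix}5&1\\1&1\end{pmatrix}$. Since $(3+\sqrt5)/v<15/2$, the theorem follows from (13), Lemma 2 and Proposition 1. ∎

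**Proof of Lemma 3.** Let $I(r,t)$ be the smallest interval containing $Y(r),\dots,Y(t)$. Its length is $O(r,t)$. Because $I(i-1,t)=I(i-1,i)\cup I(i,t)$, the number $2x_t(i)$ is the Lebesgue measure of $I(i-1,i)\setminus I(i,t)$. This is nonnegative and nonincreasing in $t$.

The equality in (9) follows by telescoping. Twice the left-hand side of (9) equals $O(0,r)-O(0,t)+O(r,t)$, which is at most $O(r,t)$.

Finally, put $W_t(0)=0$. Summation by parts gives
$$u(t)=\sum_{r=0}^{t-1}(W_t(r+1)-W_t(r))(Y(t)-Y(r)).$$
The coefficients are nonnegative, so
$$|u(t)|\le\sum_{r=0}^{t-1}(W_t(r+1)-W_t(r))\,O(r,t)=2\sum_{i=1}^tW_t(i)x_t(i).\qquad∎$$

**Proof of Theorem 4.** (i) Given $Q$, let $F$ be the linear map that sends $\xi=(\xi_1,\dots,\xi_T)\in\mathbb R^{mT}$ to the vector with components
$$(F\xi)_t=h(t)^\top\sum_{i\le t}Q_i^{1/2}\xi_i.$$
Then $S=\sigma^2I+FF^\top$ is the covariance matrix of the measurements in the random-walk model behind $f[Q]$. The innovations factorization of $S$ gives $\sum_t(z(t)-f_t[Q])^2/\Delta_t=z^\top S^{-1}z$ for every $z\in\mathbb R^T$. We also use the ridge regression identity
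$$y^\top S^{-1}y=\min_\xi\big(\sigma^{-2}\|y-F\xi\|^2+\|\xi\|^2\big). \tag{16}$$

Since $f[Q]$ is linear, each of its mean squared errors is largest when all noise variances equal $\sigma^2$. Let $r_t$ denote these largest errors. Then
$$\sum_t\frac{r_t+\sigma^2}{\Delta_t}=E[y^\top S^{-1}y]+\sigma^2\operatorname{tr}S^{-1}\le E[y^\top S^{-1}y]+T.$$
Using $\log x\le x-1$ with $x=(r_t+\sigma^2)/\Delta_t$, we get
$$\sum_t\log\Big(1+\frac{r_t}{\sigma^2}\Big)\le g(Q,Y):=\sum_t\log\frac{\Delta_t}{\sigma^2}+E[y^\top S^{-1}y]. \tag{17}$$
The function $g$ is continuous in $Q$ and affine in the law of $Y$.

Fix $Y\in\mathcal Y$, take $x_t(i)=h(t)^\top\delta(i)$, and use (3)–(5). The process $\tilde Y(t)=\sum_{i\le t}s_i\delta(i)$ belongs to $\mathcal Y$, and $X(t)=h(t)^\top\tilde Y(t)$. The noise of Proposition 2 has mean zero given $(Y,s)$, and is admissible for $\tilde Y$. Hence
$$J^*(\mathcal Y)\ge\sum_t\log\Big(1+\frac{vP_t}{\sigma^2}\Big)=\sum_t\log\frac1{\beta_t}. \tag{18}$$

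Define
$$U_t=E[u(t)u(t)^\top],\qquad M_t=\sum_{i,i'\le t}\Gamma_t(i,i')E[\delta(i)\delta(i')^\top],\qquad Q_t(Y)=v(1-a_t^2\beta_t)U_t.$$
Then $h(t)^\top M_th(t)=P_t$ and $M_1=U_1$. By (6), $U_t\preceq M_t$. By (11),
$$M_{t+1}-U_{t+1}=\beta_t(M_t-a_t^2\beta_tU_t).$$
The matrices $D_t=v(M_t-a_t^2\beta_tU_t)$ therefore satisfy the recursion of Lemma 4 with $Q=Q(Y)$. Since $h(t)^\top D_th(t)\le vP_t$, its hypothesis follows from (5). So the first term of $g(Q(Y),Y)$ is at most $m\sum_t\log(1/\beta_t)$.

For the second term, let $\xi_t$ be the solution of smallest norm of $Q_t^{1/2}\xi_t=(1-\lambda_t)u(t)$. If $\beta_t=1$, this is $\xi_t=0$. If $\beta_t<1$, a solution exists almost surely because $u(t)$ lies in the range of $U_t$, and (7) gives
$$E\|\xi_t\|^2=\frac{(1-\lambda_t)^2\operatorname{rank}U_t}{v(1-a_t^2\beta_t)}\le\frac{m(1-\beta_t)}{v^2}.$$
From $u(t+1)=\lambda_tu(t)+\delta(t+1)$ we obtain $\sum_{i\le t}(1-\lambda_i)u(i)=Y(t)-\lambda_tu(t)$. Thus $(y-F\xi)_t=\lambda_th(t)^\top u(t)$, and
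$$\sigma^{-2}E[(y-F\xi)_t^2]\le\frac{\beta_tP_t}{\sigma^2}=\frac{1-\beta_t}v.$$
Now (16), (18) and $1-\beta\le\log(1/\beta)$ yield
$$g(Q(Y),Y)\le\Big(m+\frac m{v^2}+\frac1v\Big)J^*(\mathcal Y)\le\frac{9m}2J^*(\mathcal Y).$$
The matrices $Q_t(Y)$ are continuous in the second moments of $Y$, and are uniformly bounded over $\mathcal Y$. Lemma 2, applied on a compact set of positive semidefinite sequences that contains all $Q(Y)$, and (17) prove (i).

(ii) Take $T=m$, $\sigma=1$ and $h(t)=e_t$. Let $Z$ consist of $\pm e_1$ and $\pm(ke_1+e_k)$, $k=2,\dots,m$. Let $\mathcal Y_n$ consist of all processes that are constant in time, with a value in $nZ$. This set satisfies the hypotheses of (i).

The first coordinates of the points of $nZ$ differ by at least $n$. Predict zero in period 1, and afterwards use the point whose first coordinate is closest to $z(1)$. By Chebyshev's inequality this point is wrong with probability at most $4/n^2$. The mean squared error is then at most $m^2n^2$ in period 1, and at most $16$ in each later period. Hence $J^*(\mathcal Y_n)\le2\log n+O(1)$ as $n\to\infty$.

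Now take the uniform law on $nZ$ and zero noise. Since $Z$ is symmetric and spans $\mathbb R^m$, the covariance matrix of $y$ has determinant $cn^{2m}$ for some $c>0$. For an affine estimator, $y-f$ is, up to a constant vector, a unit lower triangular transformation of $y$. Its covariance matrix therefore has the same determinant. By Hadamard's inequality, the product of the mean squared errors is at least $cn^{2m}$. So $J(f,\mathcal Y_n)\ge2m\log n+\log c$ for every affine $f$. Letting $n\to\infty$ proves (ii). ∎

**Proof of Lemma 4.** First suppose that $Q_1$ is positive definite, so that all $\Pi_t$ and $D_t$ are. Put $Q_{T+1}=0$ and
$$\Pi_t^+=\big(\Pi_t^{-1}+\sigma^{-2}h(t)h(t)^\top\big)^{-1}.$$
Then $\Pi_{t+1}=\Pi_t^++Q_{t+1}$ and $\det\Pi_t^+=(\sigma^2/\Delta_t)\det\Pi_t$.

We have $\Pi_1=D_1$. Suppose that $\Pi_t\succeq D_t$. Using $hh^\top\preceq(h^\top D_th)D_t^{-1}$, we get
$$(\Pi_t^+)^{-1}\preceq\big(1+\sigma^{-2}h(t)^\top D_th(t)\big)D_t^{-1}\preceq\beta_t^{-1}D_t^{-1}.$$
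Thus $\Pi_t^+\succeq\beta_tD_t$, and $\Pi_{t+1}\succeq D_{t+1}$. It follows that $\Phi_t=\log(\det\Pi_t/\det D_t)$ is nonnegative, with $\Phi_1=0$.

For positive definite $A\succeq A'$ and positive semidefinite $Q$,
$$\frac{\det(A+Q)}{\det A}=\det(I+Q^{1/2}A^{-1}Q^{1/2})\le\frac{\det(A'+Q)}{\det A'}.$$
Taking $A=\Pi_t^+$, $A'=\beta_tD_t$ and $Q=Q_{t+1}$ gives
$$\Phi_{t+1}\le\Phi_t-\log\frac{\Delta_t}{\sigma^2}+m\log\frac1{\beta_t}.$$
Summing over $t$ proves the inequality.

If $Q_1$ is singular, replace it by $Q_1+\eta I$ with $\eta>0$. Define $D_t^\eta$ by the same recursion, with $\beta_t$ replaced by
$$\beta_t^\eta=\min\Big\{\beta_t,\ \frac{\sigma^2}{\sigma^2+h(t)^\top D_t^\eta h(t)}\Big\}.$$
By induction, $D_t^\eta\to D_t$ and $\beta_t^\eta\to\beta_t$ as $\eta\downarrow0$. The numbers $\Delta_t$ are continuous in $Q_1$, so the inequality passes to the limit. ∎
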